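# A One-Rule Characterization of Markov Equivalence in Cyclic Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that two directed graphs, with or without cycles, have the same *d*-separations exactly when every node has the same *moral hull* in both. This undirected graph is obtained by merging certain strongly connected components and then moralizing. The rule replaces the four conditions of Claassen and Mooij, and its proof is independent of Richardson's Cyclic Equivalence Theorem. It lowers the worst-case cost of testing equivalence on $N$ nodes from $O(N^5)$ to $O(N^4)$ by elementary means, and to $O(N^{3.13})$ with recent bounds for matrix multiplication. Up to the cost of square matrix multiplication, the problem is exactly as hard as detecting a dominating set of size three. We also obtain polynomial-time criteria for Markov inclusion, and for equivalence between a directed graph and a cyclic graph with arbitrary latent confounders and selection bias.

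## 1 Introduction

Conditional independence data can identify a causal graph only up to Markov equivalence. A workable description of the equivalence classes is therefore a basic ingredient of causal discovery. For acyclic graphs it is given by the skeleton and the *v*-structures (Verma and Pearl, 1990). For systems with feedback, all known descriptions are considerably more involved.

Spirtes (1995) and Koster (1996) showed that linear feedback models obey the *d*-separation criterion. Richardson (1997) characterized the resulting equivalence relation in his Cyclic Equivalence Theorem (CET). He also gave tests with complexity $O(N^9)$ and $O(N^7)$ (Richardson, 1996a,b). Claassen and Mooij (2023) recast the CET as four rules on ancestral graphs and obtained an $O(N^5)$ procedure, which to our knowledge is the best bound so far. Their proof reduces the four rules to Richardson's theorem, and their procedure still has to search for paths of unbounded length.

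Later work has mostly addressed neighbouring settings. Yao and Mooij (2025) treat the weaker $\sigma$-separation criterion. Meek and Sadeghi (2026) characterize equivalence for *separable* mixed graphs, all of which turn out to be equivalent to acyclic mixed graphs.

In this article we find that the paths and special triples in the CET can be dispensed with. Our main results are:

- a CET with a single rule and a short, direct proof (Theorem 1);
- a procedure that obtains a representative of the equivalence class from one Boolean matrix product (Theorem 2);
- reductions in both directions between Markov equivalence and 3-Dominating Set (Theorem 3);
- extensions to Markov inclusion, and to equivalence when one graph has arbitrary latent and selection variables (Theorems 4 and 5).

The idea of merging components comes from chain graphs, where it produces the largest chain graph of a class (Frydenberg, 1990; Roverato, 2005; Studený et al., 2009). In a chain graph, moralization marries all parents of a component. A directed cycle may marry only some of them, and our merging rule takes this into account. Describing a cyclic model through the moral graphs of its ancestral sets goes back to Spirtes (1995) and Koster (1996).

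Section 2 collects the background, section 3 presents the new CET, and section 4 turns it into an algorithm. Section 5 covers inclusion and unobserved variables. All proofs are in the supplement.

## 2 Cyclic Directed Graphs

We first fix notation, and then recall the results that we improve on.

### 2.1 Graph notation and terminology

A directed graph $\mathcal G=(V,E)$ may contain cycles, including two-cycles, but no self-loops. We write $N=|V|$ and $m=|V|+|E|\le N^2$. When two graphs are involved, $m$ is the larger size. The abbreviation SCC stands for strongly connected component.

The sets $\mathrm{an}(W)$ and $\mathrm{de}(W)$ of ancestors and descendants both include $W$. A set $A$ is *ancestral* if $\mathrm{an}(A)=A$. The *family* $\mathrm{fa}(v)$ consists of $v$ and its parents. For a set $S$ we put
$$\mathrm{fa}(S)=\bigcup_{v\in S}\mathrm{fa}(v),\qquad \mathrm{pa}(S)=\mathrm{fa}(S)\setminus S .$$

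For ancestral $A$, the *moral graph* $M(A)$ is the undirected graph on $A$ in which distinct $a,b$ are joined iff $a,b\in \mathrm{fa}(v)$ for some $v\in A$. Thus
$$M(A\cup A')=M(A)\cup M(A'). \tag{1}$$

A *walk* may repeat nodes and arcs. An interior occurrence of a node is a *collider* if both neighbouring arcs point into it, and a *noncollider* otherwise. For disjoint sets $X,Y,Z$, each of the following is equivalent to $X$ and $Y$ being *d*-connected given $Z$. This is standard, also for cyclic graphs (Lauritzen et al., 1990; Spirtes, 1995; Forré and Mooij, 2017).

- **(D1)** Some path from $X$ to $Y$ in $M(\mathrm{an}(X\cup Y\cup Z))$ avoids $Z$.
- **(D2)** Some walk from $X$ to $Y$ has all colliders in $Z$ and no noncollider in $Z$.
- **(D3)** Some walk from $X$ to $Y$ has all colliders in $\mathrm{an}(X\cup Y\cup Z)$ and no noncollider in $Z$.

If these fail, we write $X\perp Y\mid Z$. Two graphs on $V$ are *Markov equivalent* if they have the same *d*-separations.

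### 2.2 Inseparable sets

**Definition 1.** A set $P$ is **inseparable** if no two distinct nodes $a,b\in P$ are *d*-separated by a set containing $P\setminus\{a,b\}$. The inseparable pairs form the **skeleton**.

These sets are the cyclic analogue of the parametrizing sets of Hu and Evans (2020). By definition they are shared by Markov equivalent graphs. They are also easy to recognise.

**Lemma 1.** *A set $P$ is inseparable iff it is complete in $M(\mathrm{an}(P))$. For a nonempty inseparable set $P$ there is a unique SCC $T$ that meets $P$ and satisfies $P\subseteq \mathrm{fa}(T)$.*

We call $T$ the *top* of $P$. The skeleton contains all arcs of $\mathcal G$, together with the so-called virtual adjacencies.

### 2.3 The Cyclic Equivalence Theorem and cyclic PAGs

Claassen and Mooij (2023, Theorem 1, revised version) orient the skeleton according to ancestry. They prove that two graphs are Markov equivalent iff the resulting ancestral graphs agree on:

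1. the skeleton;
2. the *v*-structures;
3. the virtual collider triples;
4. whether $c$ is an ancestor of $d$, for each virtual collider triple $\langle a,c,b\rangle$ and virtual *v*-structure $\langle a,d,b\rangle$.

A virtual *v*-structure is an unshielded collider whose middle node does not descend from a common child of the outer two. Virtual collider triples comprise these, as well as triples taken from certain chordless paths through an SCC. We will not use this theorem.

Equivalence classes are represented by *cyclic partial ancestral graphs*, or CPAGs (Richardson, 1996b). A CPAG consists of the skeleton, with marks that hold in every member of the class and that together identify the class. An arc $u\to x$ asserts that $u$ is an ancestor of $x$ but not conversely. Circle marks assert nothing. An underlined collider $a\to c\leftarrow b$ asserts that $c$ does not descend from a common child of $a$ and $b$.

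## 3 A Moral Perspective on the CET

By (D1), the moral graphs $M(\mathrm{an}(v))$ determine all *d*-separations. They cannot be compared directly, because equivalent graphs may have different ancestral sets. We now enlarge these sets so that they become invariant.

### 3.1 Introducing blocks and hulls

**Definition 2.** An SCC $S$ is **moral** if $\mathrm{pa}(S)$ is nonempty and inseparable. The top of $\mathrm{pa}(S)$ is then the **anchor** of $S$. An SCC that is not moral is a **root**.

Note that the parents of a moral SCC must already be married among the ancestors of $\mathrm{pa}(S)$. Marriages made by $S$ itself do not count. An anchor strictly precedes its SCC, so following anchors from any SCC leads to a unique root.

**Definition 3.** A **block** is the union of all SCCs that lead to the same root. A set is **closed** if it is ancestral and a union of blocks. The smallest closed set containing $W$ is $\mathrm{hull}(W)$. The **moral hull** of a node $v$ is the graph $M(\mathrm{hull}(v))$.

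Unions and intersections of closed sets are closed, so $\mathrm{hull}(W)=\bigcup_{v\in W}\mathrm{hull}(v)$. Passing to the hull loses no information:

**Lemma 2.** *Let $A$ be ancestral. Then $\mathrm{hull}(A)\setminus A$ is a union of moral SCCs, and:*

*(a) $M(A)$ is the subgraph of $M(\mathrm{hull}(A))$ induced on $A$;*

*(b) for disjoint $X,Y,Z\subseteq A$, the set $Z$ separates $X$ from $Y$ in $M(A)$ iff it does so in $M(\mathrm{hull}(A))$.*

Together with (D1), this gives
$$X\perp Y\mid Z\iff Z\text{ separates }X\text{ from }Y\text{ in }M(\mathrm{hull}(X\cup Y\cup Z)). \tag{2}$$

### 3.2 Blocks as colliders

For a block $B$, write $B^-=\mathrm{hull}(\mathrm{pa}(B))$.

**Lemma 3.** *Let $B$ be a block with root $R$. Then $\mathrm{pa}(B)=\mathrm{pa}(R)$, and every node of $R$ reaches every node of $B$ by a directed path inside $B$. For $x\in B$, the set $\mathrm{hull}(x)$ is the disjoint union of $B$ and $B^-$. Consequently, two nodes lie in the same block iff they have the same hull.*

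Every block that has parents acts as a collider for some pair of them.

**Lemma 4.** *If a block $B$ has $\mathrm{pa}(B)\ne\emptyset$, there are distinct $a,b\in\mathrm{pa}(B)$ such that, with $Z=B^-\setminus\{a,b\}$,*
$$a\perp b\mid Z\qquad\text{and}\qquad a\not\perp b\mid Z\cup\{x\}\quad\text{for every }x\in B .$$

It is well known that a node which destroys a separation in this way is not an ancestor of $Z\cup\{a,b\}$ (Claassen and Heskes, 2011; see also the inducing vertices of Meek and Sadeghi, 2026). By (2), it cannot even lie in the hull of that set. This is what makes the blocks invariant.

### 3.3 A one-rule CET

**Theorem 1.** *Two directed graphs $\mathcal G$ and $\mathcal H$ on $V$ are Markov equivalent iff every node has the same moral hull in both:*
$$M_{\mathcal G}(\mathrm{hull}_{\mathcal G}(v))=M_{\mathcal H}(\mathrm{hull}_{\mathcal H}(v))\qquad\text{for all }v\in V .$$

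Equality here includes equality of the node sets.

**Example 1.** The graphs $a\to c\rightleftarrows d\leftarrow b$ and $a\to d\rightleftarrows c\leftarrow b$ both have blocks $\{a\}$, $\{b\}$ and $\{c,d\}$. In both, the moral hull of $c$ and of $d$ is the complete graph minus the edge $ab$. Hence they are equivalent.

**Example 2.** Combine $a\to c\rightleftarrows d\leftarrow b$ with $a\to e\rightleftarrows f\leftarrow b$. Obtain $\mathcal G$ by adding all arcs from $\{c,d\}$ to $\{e,f\}$, and $\mathcal H$ by adding the opposite arcs. Of the rules in section 2.3, only the fourth tells them apart. In our terms, both two-cycles are roots because $a$ and $b$ are unmarried. So $e$ belongs to the hull of $c$ in $\mathcal H$, but not in $\mathcal G$.

## 4 Deciding Markov Equivalence

We now encode the moral hulls in a CPAG, and construct it without *d*-separation tests or searches for special paths.

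### 4.1 The block CPAG

**Definition 4.** The **block CPAG** $\mathcal P(\mathcal G)$ has the skeleton of $\mathcal G$, marked as follows.

1. An edge inside a block has two circle marks.
2. An edge between blocks points from the ancestor to the descendant.
3. An unshielded collider $a\to c\leftarrow b$ is underlined iff $ab$ is not an edge of $M(\mathrm{an}(c))$.

By Lemmas 1 and 3, exactly one endpoint of an edge between blocks is an ancestor of the other. The condition in rule 3 says that no common child of $a$ and $b$ is an ancestor of $c$, so the underline has its usual meaning.

### 4.2 Constructing the CPAG

There are at most $m$ pairs $(S,a)$ with $S$ an SCC and $a\in\mathrm{fa}(S)$. For these pairs and $v,b\in V$, define the Boolean matrices
$$\Lambda[(S,a),v]=[\,v\in\mathrm{an}(S)\text{ and }a\in\mathrm{fa}(v)\,],\qquad \Phi[v,b]=[\,b\in\mathrm{fa}(v)\,].$$
Their Boolean product $\Theta=\Lambda\Phi$ satisfies, for $b\neq a$,
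$$\Theta[(S,a),b]=1\iff ab\text{ is an edge of }M(\mathrm{an}(S)). \tag{3}$$

**Algorithm 1 (Graph-to-Block-CPAG).**

1. Compute the SCCs in topological order, with their ancestors and families.
2. Compute $\Theta=\Lambda\Phi$.
3. For each SCC $S$, each $x\in S$ and each $a\in\mathrm{fa}(S)\setminus\{x\}$, join $a$ and $x$ if $\Theta[(S,a),x]=1$.
4. Process the SCCs $S$ in order. If $S$ has parents, let $T$ be the last SCC that meets $\mathrm{pa}(S)$. Add $S$ to the block of $T$ if $\mathrm{pa}(S)\subseteq\mathrm{fa}(T)$ and $\Theta[(T,a),b]=1$ for all distinct $a,b\in\mathrm{pa}(S)$. In all other cases, start a new block with root $S$.
5. Mark each edge from step 3 as $a\to x$ if its ends lie in different blocks, and with circles otherwise.
6. For each block with root $R$, store the table of values $\Theta[(R,a),b]$ for distinct $a,b\in\mathrm{pa}(R)$. An unshielded collider $a\to c\leftarrow b$ with $c$ in this block is underlined iff the entry for $a,b$ is zero.

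Let $\omega$ be the exponent of square matrix multiplication, and $\omega(2,1,1)$ the exponent for multiplying an $N^2\times N$ by an $N\times N$ matrix.

**Theorem 2.** *The graph $\mathcal P(\mathcal G)$ is a CPAG of $\mathcal G$, and $\mathcal G,\mathcal H$ are Markov equivalent iff $\mathcal P(\mathcal G)=\mathcal P(\mathcal H)$. Algorithm 1 computes it, and equivalence can be decided by comparing the outputs, deterministically and within either of these bounds:*

*(a) $O(m^2)$, and hence $O(N^4)$, without fast matrix multiplication;*

*(b) $O(N^{\omega(2,1,1)+\varepsilon})$, for any $\varepsilon>0$.*

The underlines are stored in the tables of step 6. Listing them individually takes a further $O(N^3)$ steps, which leaves the bounds in terms of $N$ unchanged.

### 4.3 Computational complexity

Vassilevska Williams et al. (2024) prove $\omega(2,1,1)<3.251$. Recent preprints give $\omega\le 9/4$ (OpenAI, 2026a) and $\omega(2,1,1)\le 25/8$ (Uznański, 2026), which turns (b) into $O(N^{3.13})$.

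It is natural to ask how much further one can go. The answer is tied to *3-Dominating Set*: given an undirected graph on $N$ nodes, is there a set of at most three nodes whose closed neighbourhoods cover the graph? The classical algorithm of Eisenbrand and Grandoni (2004) for this problem also runs in time $O(N^{\omega(2,1,1)+\varepsilon})$.

**Theorem 3.** *Let $\gamma>\omega$. The following are equivalent:*

*(i) Markov equivalence of directed graphs can be decided in time $O(N^\gamma)$;*

*(ii) it can be decided in time $O(N^\gamma)$ when one graph is acyclic and every SCC of the other has at most two nodes;*

*(iii) 3-Dominating Set can be decided in time $O(N^\gamma)$.*

*Moreover, an $O(m^{2-\varepsilon})$ test for case (ii), with $0<\varepsilon\le1$, would solve Orthogonal Vectors for $n$ vectors of dimension $d$ in time $O((nd)^{2-\varepsilon})$.*

Here Orthogonal Vectors asks whether two lists of $n$ subsets of a $d$-element set contain a disjoint pair, one set from each list.

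So above $\omega$, any improvement in the exponent for Markov equivalence or for 3-Dominating Set carries over to the other. Theorem 3 assumes no hardness hypothesis. In particular, it is unaffected by the announced refutation of the Exponential Time Hypothesis (OpenAI, 2026b).

## 5 Inclusion, Latent Variables and Selection

The CET does not tell us whether the separations of one graph are *contained* in those of another. Nor does it apply when some variables are unobserved, a case for which Spirtes (1995) already asked whether a polynomial-time test exists. We now address both questions.

A *partially observed graph* over $V$ is a directed graph $\mathcal G$ on a disjoint union $V\cup L\cup\Sigma$, with latent nodes $L$ and selection nodes $\Sigma$. Different graphs may have different $L$ and $\Sigma$. We still write $N=|V|$, while $m$ counts all nodes and arcs.

The model $I(\mathcal G)$ consists of the triples $(X,Y\mid Z)$ of disjoint subsets of $V$ with $X\perp Y\mid Z\cup\Sigma$. For $W\subseteq V$, put
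$$\alpha_{\mathcal G}(W)=V\cap\mathrm{an}_{\mathcal G}(W\cup\Sigma).$$
A pair $a,b\in V$ is inseparable if $I(\mathcal G)$ contains no triple $(a,b\mid Z)$.

**Definition 5.** The graph $\mathcal G$ is **ordered** if every inseparable pair satisfies $a\in\alpha_{\mathcal G}(b)$ or $b\in\alpha_{\mathcal G}(a)$. The set $I_3(\mathcal G)$ consists of the members of $I(\mathcal G)$ of the form
$$\big(a,b\mid \alpha_{\mathcal G}(a,b,c)\setminus\{a,b\}\big),$$
where $a\neq b$ and $c$ is any node of $V$, possibly $a$ or $b$.

In ancestral graph terms, an ordered graph is one without bidirected edges. Every graph without latent nodes is ordered, with or without selection.

**Theorem 4.** *Let $\mathcal G$ and $\mathcal H$ be partially observed graphs over $V$, with $\mathcal G$ ordered and $\mathcal H$ arbitrary. Then:*

*(a) $I(\mathcal G)\subseteq I(\mathcal H)$ iff $I_3(\mathcal G)\subseteq I(\mathcal H)$;*

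*(b) $I(\mathcal G)=I(\mathcal H)$ iff $I_3(\mathcal G)\subseteq I(\mathcal H)$ and $I_3(\mathcal H)\subseteq I(\mathcal G)$.*

*Both conditions can be decided in time $O(N^3m)$.*

If $\mathcal G$ is fully observed, at most $N+m$ statements suffice for inclusion. They play the part that the local Markov property plays for acyclic graphs, and are close in spirit to the factorizations of Koster (1996).

**Theorem 5.** *Let $\mathcal G$ be a directed graph on $V$, and $\mathcal H$ any partially observed graph over $V$. Then $I(\mathcal G)\subseteq I(\mathcal H)$ iff, for each SCC $S$ of $\mathcal G$, the model $I(\mathcal H)$ contains:*

*(i) $\big(S,\;V\setminus(\mathrm{de}(S)\cup\mathrm{pa}(S))\mid \mathrm{pa}(S)\big)$;*

*(ii) $\big(a,\;\mathrm{an}(S)\setminus(Z\cup\{a\})\mid Z\big)$ for each $a\in\mathrm{fa}(S)$, where $Z$ is the set of neighbours of $a$ in $M(\mathrm{an}(S))$.*

*All these sets are formed in $\mathcal G$. The condition can be decided in time $O(m^2)$.*

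## 6 Discussion

We have shown that the equivalence class of a cyclic directed graph is described by one undirected graph per block. The nonlocal features of the CET are absorbed into a single question about each SCC, namely whether its parents are already married. This gives a shorter proof and a faster algorithm, and it identifies the computational problem that limits further speed-ups.

Some limitations remain. Like the CPAG of Claassen and Mooij, the block CPAG identifies the class but need not show every invariant edge mark. Theorem 4 makes no claim when neither graph is ordered. Finally, our running times are worst-case bounds, and we have not evaluated an implementation. The $O(m^2)$ version is the natural one to use in practice.

## References

Claassen, T. and Heskes, T. (2011). A logical characterization of constraint-based causal discovery. In *UAI*.

Claassen, T. and Mooij, J. M. (2023). Establishing Markov equivalence in cyclic directed graphs. In *UAI*, PMLR 216. Revised version: arXiv:2309.03092.

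Eisenbrand, F. and Grandoni, F. (2004). On the complexity of fixed parameter clique and dominating set. *Theoretical Computer Science*, 326:57–67.

Fischer, M. J. and Meyer, A. R. (1971). Boolean matrix multiplication and transitive closure. In *12th Symposium on Switching and Automata Theory*.

Forré, P. and Mooij, J. M. (2017). Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775.

Frydenberg, M. (1990). The chain graph Markov property. *Scandinavian Journal of Statistics*, 17:333–353.

Hu, Z. and Evans, R. (2020). Faster algorithms for Markov equivalence. In *UAI*.

Koster, J. T. A. (1996). Markov properties of nonrecursive causal models. *Annals of Statistics*, 24:2148–2177.

Lauritzen, S. L., Dawid, A. P., Larsen, B. N., and Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks*, 20:491–505.

Meek, C. and Sadeghi, K. (2026). Characterizing and identifying separable graphical models. arXiv:2607.01057.

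OpenAI (2026a). An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math.

OpenAI (2026b). The Exponential Time Hypothesis is false. Preprint, github.com/openai/math.

Pătraşcu, M. and Williams, R. (2010). On the possibility of faster SAT algorithms. In *SODA*.

Richardson, T. (1996a). A polynomial-time algorithm for deciding Markov equivalence of directed cyclic graphical models. In *UAI*.

Richardson, T. (1996b). Discovering cyclic causal structure. Technical Report CMU-PHIL-68, Carnegie Mellon University.

Richardson, T. (1997). A characterization of Markov equivalence for directed cyclic graphs. *International Journal of Approximate Reasoning*, 17:107–162.

Roverato, A. (2005). A unified approach to the characterization of equivalence classes of DAGs, chain graphs with no flags and chain graphs. *Scandinavian Journal of Statistics*, 32:295–312.

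Spirtes, P. (1995). Directed cyclic graphical representations of feedback models. In *UAI*.

Studený, M., Roverato, A., and Štěpánová, Š. (2009). Two operations of merging and splitting components in a chain graph. *Kybernetika*, 45:208–248.

Uznański, P. (2026). Rectangular matrix multiplication from polynomial products. arXiv:2610.10494.

Vassilevska Williams, V., Xu, Y., Xu, Z., and Zhou, R. (2024). New bounds for matrix multiplication: from alpha to omega. In *SODA*.

Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. In *UAI*.

Yao, B. and Mooij, J. M. (2025). σ-Maximal ancestral graphs. In *UAI*.

---

# Supplement: Proof Details

## S1 Proofs of the lemmas

**Proof of Lemma 1.** Let $a,b\in P$ be distinct. If $ab$ is an edge of $M(\mathrm{an}(P))$, it is an edge of $M(\mathrm{an}(Z\cup\{a,b\}))$ for every $Z\supseteq P\setminus\{a,b\}$. So no such $Z$ separates $a$ and $b$. If it is not an edge, then $\mathrm{an}(P)\setminus\{a,b\}$ separates them by (D1). This proves the first claim.

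Now let $P$ be nonempty and inseparable. Let $T$ be the last SCC meeting $P$ in a topological order, and take $t\in P\cap T$. For each $a\in P$ there is $v\in\mathrm{an}(P)$ with $a,t\in\mathrm{fa}(v)$. The node $v$ is a descendant of $t$ and an ancestor of $P$, so $v\in T$. Hence $P\subseteq\mathrm{fa}(T)$. Two SCCs with the stated properties are ancestors of each other, and so coincide. ∎

**Proof of Lemma 2.** Start from $A'=A$. As long as possible, add to $A'$ a moral SCC $S$ outside $A'$ with $\mathrm{pa}(S)\subseteq A'$. The set $A'$ stays ancestral. It also stays inside $\mathrm{hull}(A)$, since $S$ shares a block with its anchor, which is already in $A'$.

The parents of a moral SCC are ancestors of its anchor. So the final set contains a moral SCC iff it contains its anchor. It is therefore a union of blocks, and equals $\mathrm{hull}(A)$.

It suffices to check (a) and (b) for a single step. Every edge of $M(A'\cup S)$ that is not in $M(A')$ has both ends in $S\cup\mathrm{pa}(S)$. By Lemma 1, $\mathrm{pa}(S)$ is already complete in $M(A')$. This gives (a). On a path between nodes of $A'$, each passage through $S$ enters and leaves at nodes of $\mathrm{pa}(S)$, and can be replaced by the edge between them. This gives (b). ∎

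**Proof of Lemma 3.** Each moral SCC has a parent in its anchor. By induction along anchors, this gives the directed paths from $R$ inside $B$. In particular $B\subseteq\mathrm{de}(R)$. As $R$ is an SCC, $\mathrm{pa}(R)$ is then disjoint from $B$, so $\mathrm{pa}(R)\subseteq\mathrm{pa}(B)$.

For a moral SCC $S\subseteq B$ with anchor $T$ we have $\mathrm{pa}(S)\subseteq T\cup\mathrm{pa}(T)$. The same induction gives $\mathrm{pa}(S)\subseteq B\cup\mathrm{pa}(R)$. Hence $\mathrm{pa}(B)=\mathrm{pa}(R)$.

The set $\mathrm{an}(\mathrm{pa}(R))$ avoids $R$, and taking its hull adds only moral SCCs. So $B^-$ avoids $R$. Being a union of blocks, it avoids $B$. The set $B\cup B^-$ is closed and lies in every closed set containing $x$, so it equals $\mathrm{hull}(x)$.

Finally, if $y\in\mathrm{hull}(x)\setminus B$, then $\mathrm{hull}(y)\subseteq B^-$, so the two hulls differ. ∎

**Proof of Lemma 4.** The root $R$ of $B$ has parents and is not moral. By Lemma 1, some distinct $a,b\in\mathrm{pa}(R)$ are nonadjacent in $M(\mathrm{an}(\mathrm{pa}(R)))$. By Lemma 2(a) they are nonadjacent in $M(B^-)$, so $a\perp b\mid Z$.

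Let $x\in B$. By Lemma 3 there are directed paths from $a$ to $x$ and from $b$ to $x$ that lie in $B$ after their first node. Together they form a walk whose only collider is $x$ and whose noncolliders lie in $B\setminus\{x\}$. As $B\cap Z=\emptyset$, (D2) gives $a\not\perp b\mid Z\cup\{x\}$. ∎

## S2 Proof of Theorem 1

If the moral hulls agree, then by (1) the graphs $M(\mathrm{hull}(W))$ agree for all $W$. By (2), $\mathcal G$ and $\mathcal H$ are Markov equivalent.

Conversely, suppose that they are Markov equivalent. Below, $B$ and $B^-$ always refer to $\mathcal G$. We first show that every block satisfies
$$B\cap\mathrm{hull}_{\mathcal H}(B^-)=\emptyset. \tag{4}$$
This is trivial if $B^-$ is empty. Otherwise take $a,b,Z$ from Lemma 4. By equivalence and (2), $Z$ separates $a$ from $b$ in $M_{\mathcal H}(\mathrm{hull}_{\mathcal H}(B^-))$. Suppose that some $x\in B$ lies in this hull. Adding $x$ to $Z$ then leaves the hull unchanged, so (2) gives $a\perp b\mid Z\cup\{x\}$ in $\mathcal H$, and hence in $\mathcal G$. This contradicts Lemma 4.

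*Step 1: every $\mathcal G$-closed set $A$ is $\mathcal H$-ancestral.* Suppose that $x\to u$ is an arc of $\mathcal H$ with $u\in A$ and $x\notin A$. The block $B$ of $x$ is disjoint from $A$.

The pair $\{u,x\}$ is inseparable in $\mathcal H$, and hence in $\mathcal G$. Since $x\notin\mathrm{an}_{\mathcal G}(u)$, its top in $\mathcal G$ is the SCC of $x$. So $u\in\mathrm{pa}_{\mathcal G}(B)\subseteq B^-$. But then $x\in\mathrm{an}_{\mathcal H}(B^-)$, contrary to (4).

*Step 2: every $\mathcal G$-closed set $A$ is $\mathcal H$-closed.* By Step 1, $A$ is a union of SCCs of $\mathcal H$, and it contains the anchor of every moral SCC of $\mathcal H$ that it contains. It remains to exclude a moral SCC $S$ of $\mathcal H$ that lies outside $A$ while its anchor $T$ lies inside.

Take $x\in S$ and $t\in T$, and let $B$ be the $\mathcal G$-block of $x$. By Step 1 the set $B\cup B^-$ is $\mathcal H$-ancestral, so it contains $t$. As $B$ is disjoint from $A$, we get $t\in B^-$. Since $x$ and $t$ share a block of $\mathcal H$, it follows that $x\in\mathrm{hull}_{\mathcal H}(B^-)$, again contrary to (4).

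*Step 3.* By symmetry, the two graphs have the same closed sets, and so the same hulls. For a closed set $A$ and distinct $a,b\in A$, the edge $ab$ is absent from $M(A)$ iff $a\perp b\mid A\setminus\{a,b\}$. Hence $M_{\mathcal G}(A)=M_{\mathcal H}(A)$. ∎

## S3 Proof of Theorem 2

*Invariance and soundness.* Equivalent graphs have the same skeleton, and by Theorem 1 the same moral hulls. By Lemma 3, a skeleton edge is oriented $u\to x$ iff $x\notin\mathrm{hull}(u)$. So the arcs agree.

For an unshielded collider $a\to c\leftarrow b$ we have $a,b\in\mathrm{an}(c)$. By Lemma 2(a), it is underlined iff $ab$ is absent from the moral hull of $c$. So the underlines agree too.

Thus $\mathcal P$ is constant on an equivalence class. Its marks are true of the graph from which it is built, and therefore of every graph in the class.

*Completeness.* We recover the moral hulls from $\mathcal P(\mathcal G)$. By Lemma 3, the blocks are the connected components of the circle edges. Every arc of $\mathcal G$ between blocks is an arc of $\mathcal P(\mathcal G)$, and every arc of $\mathcal P(\mathcal G)$ starts at an ancestor of its head. So the closed sets are the unions of blocks that no arc of $\mathcal P(\mathcal G)$ enters from outside.

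Let $A$ be closed, and let $a,b\in A$ be distinct. We claim that $ab$ is an edge of $M(A)$ iff either $ab$ is a skeleton edge, or there is an unshielded collider $a\to c\leftarrow b$ with $c\in A$ that is not underlined.

The "if" part follows from Lemma 1 and Definition 4. For the converse, let $ab$ be an edge of $M(A)$ outside the skeleton. Then $a$ and $b$ have a common child $c\in A$. If $c\in\mathrm{hull}(\{a,b\})$, Lemma 2(a) makes $ab$ an edge of $M(\mathrm{an}(\{a,b\}))$, and so a skeleton edge. Hence $c\notin\mathrm{hull}(\{a,b\})$, and $a\to c\leftarrow b$ appears in $\mathcal P(\mathcal G)$ without an underline. This proves the claim.

By Theorem 1, graphs with the same block CPAG are therefore equivalent.

*Correctness of Algorithm 1.* By Lemma 1, every skeleton edge can be written as $ax$ with $x\in S$ and $a\in\mathrm{fa}(S)$ for an SCC $S$. For such a pair, $\mathrm{an}(\{a,x\})=\mathrm{an}(S)$. So step 3 finds the skeleton, by (3).

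In step 4, $T$ is the only possible top of $\mathrm{pa}(S)$. If $\mathrm{pa}(S)\subseteq\mathrm{fa}(T)$, then $\mathrm{an}(\mathrm{pa}(S))=\mathrm{an}(T)$. So the test succeeds exactly when $S$ is moral, and steps 4 and 5 give the correct blocks and marks.

For step 6, let $B$ have root $R$. By (3) and Lemma 2(a), its table is the subgraph of $M(\mathrm{hull}(B))$ induced on $\mathrm{pa}(B)=\mathrm{pa}(R)$. The outer nodes of a collider $a\to c\leftarrow b$ with $c\in B$ lie in $\mathrm{pa}(B)$, by Lemma 1. So the table gives the correct underlines. It is also invariant by Theorem 1, which means that outputs can be compared directly.

*Running time.* Step 1 and the construction of $\Lambda$ and $\Phi$ take $O(Nm)$ time. Since $\sum_S|\mathrm{fa}(S)|^2\le Nm$, the same bound covers steps 3–6 and the comparison of outputs.

The matrix $\Phi$ has at most $m$ nonzero entries. Each of the at most $m$ rows of $\Theta$ can therefore be computed in $O(m)$ time, which gives (a). As $m\le N^2$, one product of shape $N^2\times N$ by $N\times N$ also suffices. Since $\omega(2,1,1)\ge3$, this gives (b). ∎

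## S4 Proof of Theorem 3

We need a criterion that does not require the blocks to be computed first. Let $\mathcal K$ be the graph containing the arcs of both $\mathcal G$ and $\mathcal H$. Call an SCC $S$ of $\mathcal G$ *inner* if $\mathrm{pa}_{\mathcal G}(S)$ meets the SCC of $\mathcal K$ that contains $S$. Define inner SCCs of $\mathcal H$ likewise.

**Lemma 5.** *The graphs $\mathcal G$ and $\mathcal H$ are Markov equivalent iff:*

*(a) every inner SCC of either graph is moral in that graph; and*

*(b) $M_{\mathcal G}(\mathrm{an}_{\mathcal K}(v))=M_{\mathcal H}(\mathrm{an}_{\mathcal K}(v))$ for all $v$.*

**Proof.** Suppose that the graphs are equivalent. The set $\mathrm{an}_{\mathcal K}(v)$ is ancestral in both, so (b) follows as in Step 3 of S2. Their common closed sets are $\mathcal K$-ancestral. So nodes in one SCC of $\mathcal K$ have the same hull, and lie in one block. An inner SCC $S$ therefore has a node of $\mathrm{pa}(S)$ in its own block. By Lemma 3 it is not a root, which gives (a).

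Conversely, assume (a) and (b). Let $Q$ be an SCC of $\mathcal K$. We claim that for each SCC $S\subseteq Q$ of $\mathcal G$, the set $\mathrm{fa}_{\mathcal G}(S)\cap Q$ lies in the block of $S$.

Use induction along a topological order, and let $u\in\mathrm{pa}_{\mathcal G}(S)\cap Q$. Then $S$ is inner, so it has an anchor $T$, and $u\in\mathrm{fa}_{\mathcal G}(T)$. As $T$ lies on a directed walk from $u$ to $S$, we have $T\subseteq Q$. By induction $u$ lies in the block of $T$, which is the block of $S$. This proves the claim.

Now let $A$ be $\mathcal G$-closed, and let $x\to u$ be an arc of $\mathcal H$ with $u\in A$. By (b), there is $v\in\mathrm{an}_{\mathcal K}(u)$ with $x,u\in\mathrm{fa}_{\mathcal G}(v)$. Then $u$ and $v$ share an SCC of $\mathcal K$, and by the claim a block of $\mathcal G$. So $v\in A$, and hence $x\in A$.

Thus $\mathcal G$-closed sets are $\mathcal K$-ancestral, and for every $W$,
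$$W\subseteq\mathrm{an}_{\mathcal K}(W)\subseteq\mathrm{hull}_{\mathcal G}(W).$$
By Lemma 2(b) and (2), $X\perp Y\mid Z$ holds in $\mathcal G$ iff $Z$ separates $X$ from $Y$ in $M_{\mathcal G}(\mathrm{an}_{\mathcal K}(X\cup Y\cup Z))$. The same holds for $\mathcal H$, and the two undirected graphs agree by (b) and (1). ∎

We use an intermediate problem, *Empty Intersection*. Given three nonempty lists $\mathsf A,\mathsf B,\mathsf C$ of subsets of a set $D$, it asks whether $a\cap b\cap c=\emptyset$ for some $a\in\mathsf A$, $b\in\mathsf B$, $c\in\mathsf C$. The size of an instance is $|\mathsf A|+|\mathsf B|+|\mathsf C|+|D|$.

*Empty Intersection and 3-Dominating Set.* These are linked by standard reductions (cf. Pătraşcu and Williams, 2010). In one direction, let each list consist of the complements of the closed neighbourhoods.

In the other direction, create a node for every list member and every $d\in D$. Make each list a clique, and join a list member to $d$ iff it does not contain $d$. For each list, add four extra nodes adjacent exactly to its members. A dominating set of size at most three must contain one member of each list. Such a triple dominates iff its intersection is empty.

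Both reductions take quadratic time and change the size by a constant factor.

*(ii) implies (iii).* Given an instance of Empty Intersection, take nodes $\mathsf A\sqcup\mathsf B\sqcup D$, and two nodes $x_c,y_c$ for each $c\in\mathsf C$. Both graphs have the arcs $a\to d$ for $d\in a\in\mathsf A$, and $b\to d$ for $d\in b\in\mathsf B$. The remaining parent sets are:

| | parents of $x_c$ | parents of $y_c$ |
|---|---|---|
| $\mathcal G$ | $\mathsf A\cup c\cup\{y_c\}$ | $\mathsf B\cup c\cup\{x_c\}$ |
| $\mathcal H$ | $\mathsf A\cup\mathsf B\cup c$ | $\mathsf A\cup\mathsf B\cup c\cup\{x_c\}$ |

The graph $\mathcal H$ is acyclic. The nontrivial SCCs of $\mathcal G$, and of $\mathcal K$, are the pairs $\{x_c,y_c\}$. The only inner SCCs are the singletons $\{y_c\}$ of $\mathcal H$. Their parent sets $\mathrm{fa}_{\mathcal H}(x_c)$ are inseparable, so condition (a) of Lemma 5 holds.

Condition (b) is trivial for $v\in\mathsf A\cup\mathsf B\cup D$. For $v\in\{x_c,y_c\}$ we have
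$$\mathrm{an}_{\mathcal K}(v)=\mathsf A\cup\mathsf B\cup c\cup\{x_c,y_c\}.$$
On this set $M_{\mathcal H}$ is complete. The graph $M_{\mathcal G}$ lacks exactly the edges $ab$ with $a\in\mathsf A$, $b\in\mathsf B$ and $a\cap b\cap c=\emptyset$.

So the graphs are equivalent iff no intersection is empty. The construction takes quadratic time and has linearly many nodes, which proves the implication. Taking $\mathsf C=\{D\}$ gives Orthogonal Vectors with $m=O(nd)$, and proves the last statement of the theorem.

*(iii) implies (i).* Compute the transitive closures of $\mathcal G$, $\mathcal H$ and $\mathcal K$. This takes $O(N^{\omega+\varepsilon})$ time for any $\varepsilon>0$ (Fischer and Meyer, 1971), and so $O(N^\gamma)$ time.

Condition (b) of Lemma 5 holds iff for every $v$ the set $\mathrm{fa}_{\mathcal H}(v)$ is complete in $M_{\mathcal G}(\mathrm{an}_{\mathcal K}(v))$, and likewise with the graphs exchanged. Condition (a) asks that $\mathrm{pa}(S)$ be complete in $M(\mathrm{an}(S)\setminus S)$ for each inner $S$. So for each of the two graphs we obtain at most $2N$ requirements of the form
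$$Q_j\text{ is complete in }M(A_j),\qquad j\in J,$$
with $Q_j\subseteq A_j$ and $A_j$ ancestral.

Fix one of the graphs. Let $J'=\{j':j\in J\}$ be a copy of $J$, and put $D=V\sqcup J\sqcup J'$. Form three lists, containing the sets
$$\begin{aligned}
&\{v:a\in\mathrm{fa}(v)\}\cup\{j:a\notin Q_j\}\cup J' &&\text{for }a\in V,\\
&\{v:b\in\mathrm{fa}(v)\}\cup J\cup\{j':b\notin Q_j\} &&\text{for }b\in V,\\
&A_j\cup\{j,j'\} &&\text{for }j\in J.
\end{aligned}$$
The sets for $a$, $b$ and $j$ have empty intersection iff $a,b\in Q_j$ and no $v\in A_j$ has $a,b\in\mathrm{fa}(v)$. This forces $a\ne b$, since otherwise $v=a$ would qualify. So an empty intersection exists iff some requirement fails.

Equivalence is therefore decided by two instances of size $O(N)$. Finally, (i) trivially implies (ii). ∎

## S5 Proofs of Theorems 4 and 5

We first verify that a graph without latent nodes is ordered. By (D1), an inseparable pair $a,b$ is adjacent in $M(\mathrm{an}(\{a,b\}\cup\Sigma))$. So $a,b\in\mathrm{fa}(v)$ for an ancestor $v$ of $a$, of $b$, or of $\Sigma$. In each case $b\in\alpha(a)$ or $a\in\alpha(b)$.

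The operator $\alpha$ is monotone and idempotent, and satisfies $W\subseteq\alpha(W)$ and $\mathrm{an}(\alpha(W)\cup\Sigma)=\mathrm{an}(W\cup\Sigma)$. For $W\subseteq V$, let $U_{\mathcal G}(W)$ be the graph on $W$ that joins distinct $a,b$ iff $(a,b\mid W\setminus\{a,b\})\notin I(\mathcal G)$.

**Lemma 6.** *The following hold for all partially observed graphs $\mathcal G,\mathcal H$ over $V$.*

*(a) If $ab\in U_{\mathcal G}(W)$, some walk from $a$ to $b$ has all colliders in $W\cup\Sigma$ and no noncollider in $W\cup\Sigma$. Conversely, a walk between distinct $a,b\in W$ with all colliders in $\mathrm{an}(W\cup\Sigma)$ and no noncollider in $W\cup\Sigma$ implies $ab\in U_{\mathcal G}(W)$.*

*(b) If $a,b\in C\subseteq W$ and $ab\in U_{\mathcal G}(\alpha_{\mathcal G}(C))$, then $ab\in U_{\mathcal G}(W)$.*

*(c) If $U_{\mathcal H}(A)\subseteq U_{\mathcal G}(A)$ whenever $\alpha_{\mathcal G}(A)=A$, then $I(\mathcal G)\subseteq I(\mathcal H)$.*

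**Proof.** (a) A shortest walk as in (D2) visits $a$ and $b$ only at its ends, and so has the required form. The converse is (D3).

(b) The observed nodes of $\mathrm{an}(C\cup\Sigma)$ are exactly $\alpha_{\mathcal G}(C)$. By (D1), each edge of $U_{\mathcal G}(\alpha_{\mathcal G}(C))$ therefore comes from a path in $M(\mathrm{an}(C\cup\Sigma))$ whose interior nodes are all latent. For the edge $ab$, this path also lies in $M(\mathrm{an}(W\cup\Sigma))$, where it avoids $(W\setminus\{a,b\})\cup\Sigma$.

(c) Let $(X,Y\mid Z)\in I(\mathcal G)$ and $A=\alpha_{\mathcal G}(X\cup Y\cup Z)$. By (D1) and the description of edges just given, $Z$ separates $X$ from $Y$ in $U_{\mathcal G}(A)$, and hence in $U_{\mathcal H}(A)$. So $A\setminus Z$ splits into $X'\supseteq X$ and $Y'\supseteq Y$ with no edge of $U_{\mathcal H}(A)$ between them.

Suppose that $X'$ and $Y'$ are *d*-connected in $\mathcal H$ given $Z\cup\Sigma_{\mathcal H}$. A shortest walk as in (D2) has no interior node in $X'\cup Y'$. By (a), its ends are adjacent in $U_{\mathcal H}(A)$, a contradiction. Hence $(X,Y\mid Z)\in I(\mathcal H)$. ∎

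**Proof of Theorem 4.** The conditions are clearly necessary. For sufficiency we show that
$$I_3(\mathcal G_1)\subseteq I(\mathcal G_2)\quad\text{implies}\quad I(\mathcal G_1)\subseteq I(\mathcal G_2)$$
in two cases:

- Case 1: $(\mathcal G_1,\mathcal G_2)=(\mathcal G,\mathcal H)$.
- Case 2: $(\mathcal G_1,\mathcal G_2)=(\mathcal H,\mathcal G)$, and $I(\mathcal G)\subseteq I(\mathcal H)$.

Case 1 gives (a), and the two cases together give (b). In both cases, a pair that is inseparable in $\mathcal G_1$ is inseparable in $\mathcal G$. Subscripts 1 and 2 will refer to $\mathcal G_1$ and $\mathcal G_2$.

Let $\alpha_1(A)=A$ and $ab\in U_2(A)$. By Lemma 6(c), it suffices to show $ab\in U_1(A)$. Take a walk in $\mathcal G_2$ as in the first part of Lemma 6(a). Let $a=c_0,c_1,\dots,c_k=b$ be the occurrences of nodes of $A$ on it, in order.

*Claim.* Let $p<q$ with $c_p\neq c_q$. Suppose that $c\in A$ and $c_{p+1},\dots,c_{q-1}\in\alpha_{\mathcal G}(c)$. Then $c_pc_q\in U_1(A')$, where $A'=\alpha_1(c_p,c_q,c)$.

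To prove this, consider the subwalk from $c_p$ to $c_q$. As $A'\subseteq A$, its noncolliders avoid $A'\cup\Sigma_2$. Its colliders lie in $\alpha_{\mathcal G}(c)\cup\Sigma_2$. In Case 1 this set is contained in $A'\cup\Sigma_2$, and in Case 2 it is contained in $\mathrm{an}_2(\{c\}\cup\Sigma_2)$. Either way, Lemma 6(a) gives $c_pc_q\in U_2(A')$. The hypothesis $I_3(\mathcal G_1)\subseteq I(\mathcal G_2)$ then gives $c_pc_q\in U_1(A')$, which proves the claim.

Next we show by induction on $i$ that there is $j\le i$ with $c_0,\dots,c_i\in\alpha_{\mathcal G}(c_j)$. This is clear for $i=0$. Suppose that $j$ works for $i<k$. If $c_{i+1}=c_j$, it also works for $i+1$.

Otherwise, the claim with $p=j$, $q=i+1$ and $c=c_j$ gives
$$c_jc_{i+1}\in U_1(\alpha_1(c_j,c_{i+1})).$$
By Lemma 6(b), this pair is inseparable in $\mathcal G_1$, and hence in $\mathcal G$. As $\mathcal G$ is ordered, either $c_{i+1}\in\alpha_{\mathcal G}(c_j)$ or $c_j\in\alpha_{\mathcal G}(c_{i+1})$. Accordingly, the index $j$ or the index $i+1$ works.

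So there is $c\in A$ with $c_0,\dots,c_k\in\alpha_{\mathcal G}(c)$. The claim with $p=0$ and $q=k$ gives $ab\in U_1(\alpha_1(a,b,c))$. By Lemma 6(b), $ab\in U_1(A)$, as required.

There are $O(N^3)$ candidate statements. Each can be formed and tested in both graphs in $O(m)$ time, using (D2) and a search over pairs of a node and an incoming edge mark. ∎

**Proof of Theorem 5.** The listed statements hold in $\mathcal G$ by (D1). For (i), the set $S\cup(V\setminus\mathrm{de}(S))$ is ancestral, and in its moral graph $S$ has no neighbours outside $\mathrm{fa}(S)$. For (ii), the neighbours of $a$ separate it from the rest of $M(\mathrm{an}(S))$. So the condition is necessary.

Conversely, assume that the statements hold in $\mathcal H$. For $\mathcal G$-ancestral $A$ we have $U_{\mathcal G}(A)=M_{\mathcal G}(A)$. By Lemma 6(c), it suffices to prove $U_{\mathcal H}(A)\subseteq M_{\mathcal G}(A)$. We use induction on $|A|$, the empty case being trivial.

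Let $S$ be the last SCC in $A$ in a topological order. Then $A\setminus S$ is ancestral and disjoint from $\mathrm{de}(S)$. Given $ab\in U_{\mathcal H}(A)$, take a walk in $\mathcal H$ as in the first part of Lemma 6(a).

If the walk avoids $S$, then $ab\in U_{\mathcal H}(A\setminus S)\subseteq M_{\mathcal G}(A\setminus S)$, and we are done.

If it meets $S$, then it avoids $A\setminus\mathrm{fa}(S)$. Otherwise, a shortest subwalk between these two sets would satisfy (D2) given $\mathrm{pa}(S)\cup\Sigma_{\mathcal H}$, contrary to (i). So all nodes of $A$ on the walk lie in $\mathrm{fa}(S)$. This gives $a,b\in\mathrm{fa}(S)$ and $ab\in U_{\mathcal H}(\mathrm{an}_{\mathcal G}(S))$.

Suppose that $b$ is not a neighbour of $a$ in $M_{\mathcal G}(\mathrm{an}_{\mathcal G}(S))$. In statement (ii) for $S$ and $a$, move all nodes other than $a$ and $b$ into the conditioning set. The moral graph in (D1) does not change, so the result still belongs to $I(\mathcal H)$. This contradicts $ab\in U_{\mathcal H}(\mathrm{an}_{\mathcal G}(S))$. Hence $ab\in M_{\mathcal G}(A)$.

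There are at most $N+m$ statements. The neighbour sets in (ii) can be read from the rows of $\Theta$, and each test takes $O(m)$ time. The total is $O(m^2)$. ∎
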